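# The Price of Unbounded Means in Learning Mixtures of Gaussians with Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tai and Aragam learn a Gaussian mixture $\sum_i w_i\mathcal N(\mu_i,1)$ from censored data by estimating the moments $\sum_i w_i\mu_i^j$. When the means are bounded, each moment costs $\mathrm{poly}(1/\varepsilon)$ samples, whatever the number of components. We determine what happens when the means are only sub-Gaussian with parameter $s$. Without censoring, $O(1/\varepsilon^2)$ samples still suffice. If samples are observed in a bounded interval, no polynomial bound survives: even the mean of the mixture has sample complexity
$$(1/\varepsilon)^{\left(\frac{2}{\log(1+2/s^2)}+o(1)\right)\log\log(1/\varepsilon)}.$$
If samples are observed in a half-line, the sample complexity is $(1/\varepsilon)^{\kappa(s)+o(1)}$, and we find $\kappa(s)$ exactly by solving a free boundary problem. It always exceeds $2$, does not depend on the censoring threshold, and grows like $\pi^2s^2/2$. The same answers hold for every fixed moment and for learning the mixture in total variation. A polynomial-time algorithm attains them.

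## 1 Introduction

An instrument with a limited range reports a measurement only when it falls in that range. For the other measurements, we learn how many there were and nothing more. To recover the mean of the population from such censored data, we must infer the hidden part of the distribution from the visible part.

For a single Gaussian this costs only a constant factor in the number of samples. For a mixture of Gaussians it is possible in principle, because the density is analytic, but analytic continuation can amplify sampling noise enormously.

Tai and Aragam [21] gave the first finite-sample guarantee for censored mixtures. They learn $k$ univariate components from $C_k\varepsilon^{-O(k)}$ samples. Their main step estimates a moment of the mixing distribution to accuracy $\delta$ from $\mathrm{poly}(1/\delta)$ samples [21, Sections 5.1–5.2]. For a moment of fixed order, this step works for any number of components. It uses only that the means lie in a fixed interval.

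With complete data that assumption can be relaxed. A sub-Gaussian mixing distribution is the standard alternative [22], and its moments can be estimated from $O(1/\varepsilon^2)$ samples. This class also covers normally distributed means, the most common model of a heterogeneous population. So we ask: *how many censored samples are needed when the means are sub-Gaussian instead of bounded?*

We answer this with matching upper and lower bounds. For the bounded window of [21], the answer is superpolynomial, so their moment guarantee cannot be extended by any method. For one-sided censoring, as with a detection limit or a capped test score, the answer is polynomial with a nontrivial exponent. When the sub-Gaussian parameter equals the noise level, the exponent rises from $2$ to about $9.4$, however far out the threshold is fixed.

## 2 Problem Definition

Let $g_{\mu,\sigma^2}$ be the density of $\mathcal N(\mu,\sigma^2)$. For a mixing distribution $\nu=\sum_{i=1}^k w_i\delta_{\mu_i}$, write
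$$f_\nu=\int g_{\mu,1}\,d\nu(\mu),\qquad \mathbf m_j(\nu)=\int\mu^j\,d\nu(\mu).$$
Thus $\mathbf m_1$ is the mean of the mixture. A censored sample is obtained by drawing $X$ from $f_\nu$ and reporting $X$ if $X\in S$ and $\mathsf{FAIL}$ otherwise. We call its law $P_\nu$. Our assumptions are as follows.

- (A1) The set $S$ is known. It is $[-R,R]$ for a constant $R>0$, or $(-\infty,R]$ for a constant $R\in\mathbb R$.
- (A2) For a known constant $s>0$, we have $\int e^{\mu^2/(2s^2)}\,d\nu(\mu)\le 2$.
- (A3) The common variance is known and scaled to $1$. The number $k$ is arbitrary.

Let $\mathcal G$ be the class of all probability measures satisfying (A2), finitely supported or not.

We consider two tasks: estimating $\mathbf m_j(\nu)$ for a fixed $j\ge1$, and estimating the uncensored density $f_\nu$ in $L^1(\mathbb R)$. For either task, $n^*(\varepsilon)$ is the least number of samples with which some estimator has error at most $\varepsilon$, with probability at least $\frac{99}{100}$, on every such mixture. Logarithms are natural.

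**Theorem 1.** *If $S=[-R,R]$, then for both tasks, as $\varepsilon\to0$,*
$$\log n^*(\varepsilon)=\Big(\frac{2}{\log(1+2/s^2)}+o(1)\Big)\log\frac1\varepsilon\,\log\log\frac1\varepsilon .$$

To state our main result we define its exponent. Put $b=1+s^{-2}$. Let $p>0$ be the solution of
$$2\sum_{m=1}^\infty a_m=s^2,\qquad\text{where } a_m=\frac1{\cosh(mp)-b}\ \text{ and }\ \cosh p>b. \tag{1}$$
The sum decreases continuously from $\infty$ to $0$ in this range, so $p$ exists and is unique. Define
$$Z(\tau)=2\sum_{m=1}^\infty a_m\big(\cosh(m\tau)-1\big),\qquad V(\tau)=\frac12\int_\tau^{p/2}\big(Z(p-t)-Z(t)\big)Z'(t)\,dt, \tag{2}$$
$$L=V(0),\qquad J=\min_{0\le\tau\le p/2}\Big(V(\tau)+\frac{Z(\tau)^2}{2s^2}\Big),\qquad \kappa(s)=\frac{2L}{J}. \tag{3}$$

**Theorem 2.** *If $S=(-\infty,R]$, then for both tasks, as $\varepsilon\to0$,*
$$n^*(\varepsilon)=(1/\varepsilon)^{\kappa(s)+o(1)}.$$

In both theorems, the upper bound holds on all of $\mathcal G$ and is attained in time polynomial in the sample size $n$. The lower bound already holds for mixtures with $O(\log n)$ components.

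**Proposition 3.** *For every $s>0$ we have $2<\kappa(s)<\infty$. Moreover,*
$$\kappa(s)=2+\frac{2\log 3+o(1)}{\log(1/s)}\quad(s\to0),\qquad \kappa(s)=\Big(\frac{\pi^2}{2}+o(1)\Big)s^2\quad(s\to\infty).$$

Numerical evaluation of (1)–(3) at $s=1$ gives $p\approx2.10$ and $\kappa\approx9.4$. Neither theorem involves $R$ at leading order, although a large $R$ makes $\mathsf{FAIL}$ arbitrarily rare.

## 3 Related Work

Daskalakis et al. [5] learn one truncated Gaussian at essentially the untruncated rate. Later work treats unknown sets [16, 17], and Liu et al. [18] obtain essentially the untruncated rate under nontrivial truncation by an unknown halfspace. Theorem 2 shows that mixtures behave differently, even for a known half-line.

For mixtures, the closest work is [21]. Nagarajan and Panageas [19] analyze EM for two truncated components. Greenshtein and Ritov [11] study likelihood estimation of functionals of a mixing distribution under censoring and truncation. Daskalakis et al. [6] extrapolate truncated densities with smooth logarithms on a bounded domain. We know of no earlier determination of the sample complexity under (A2) for either kind of censoring.

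Two results on uncensored data are close to Theorem 1. Do and Dao [8] study the recovery of a Gaussian mixture from finitely many exact moments under a tail constraint. Their exponential base, with their scale parameter read as $s^2$, is the number $(1+2/s^2)^{-1/2}$ that appears in our proof. In that light, Theorem 1 says that $n$ samples from a bounded window are worth $(1+o(1))\log n/\log\log n$ exact moments. Aragam and Tai [2] found a complexity of the form $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ for a different problem, that of separating two nonparametric components.

Our proofs draw on several established ideas:

- Reducing estimation to a modulus of continuity goes back to Donoho and Liu [9].
- Perturbations of a Gaussian mixing law are used for lower bounds by Kim [15].
- Our algorithm projects empirical moments onto the feasible ones, following Wu and Yang [22].
- Stable extrapolation of analytic functions is studied in [3, 7].
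- Obstacle problems describe the growth of weighted analytic functions in Coulomb gas theory [12].
- The functional equation behind (2) has the form of the one solved for the $O(n)$ matrix model [10].

## 4 Preliminaries

We write $z=x+\mathrm iy$ and set
$$\rho=\frac{s^2}{1+s^2},\qquad \gamma=g_{0,1+s^2},\qquad \|G\|_S^2=\int_S |G|^2\gamma\,dx .$$
Then $\gamma(x)$ is proportional to $e^{-(1-\rho)x^2/2}$, and $(1-\rho)/\rho=s^{-2}$. Positive constants $C,c$ may depend on $s,R,j$, and on a slack parameter $\xi$ when one is present. Constants in terms such as $O(\xi)$ do not depend on $\xi$.

The Hermite polynomials are defined by $e^{xt-t^2/2}=\sum_r h_r(x)t^r/r!$. They are monic, and $\mathbf m_j(\nu)=\int h_jf_\nu$. Cramér's inequality [1, 22.14.17] states that $|h_r(x)|\le1.09\sqrt{r!}\,e^{x^2/4}$.

We use standard facts about subharmonic functions [20]. They obey the maximum principle, and $\log|F|$ is subharmonic when $F$ is holomorphic. A continuous function with nonnegative distributional Laplacian is subharmonic. Finite sets are removable for continuous harmonic or subharmonic functions. We also need two classical theorems.

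**Lemma 4** (Hörmander [14, Theorem 4.4.2]). *Let $\psi$ be subharmonic on $\mathbb C$, and suppose $\int|\omega|^2e^{-\psi}<\infty$. Then $\bar\partial v=\omega$ has a solution with*
$$\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\psi},$$
*where the integrals are with respect to area.*

**Lemma 5** (Richter–Tchakaloff; see [4]). *Given a probability measure on $\mathbb R$ and $r$ integrable functions, some probability measure with at most $r+1$ atoms gives these functions the same integrals.*

## 5 Proof Overview

We need to know how far apart two mixtures can be when they nearly agree on $S$. For $\nu,\nu'\in\mathcal G$, consider the entire function
$$G=(f_\nu-f_{\nu'})/\gamma. \tag{4}$$

**Lemma 6.** *(a) For $\nu\in\mathcal G$ we have $|f_\nu(z)/\gamma(z)|\le Ce^{\rho y^2/2}$. Hence $G$ obeys such a bound too.*

*(b) For every $\ell\ge1$, $G$ is within $C\rho^{\ell/2}$ in $L^2(\gamma)$ of a polynomial of degree less than $\ell$. If the first $\ell-1$ moments of $\nu$ and $\nu'$ agree, the polynomial can be taken to be zero.*

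The data control $\|G\|_S$ to accuracy about $n^{-1/2}$. We will bound $G$ outside $S$ using only this and Lemma 6(a). We then show that functions which nearly attain the bound come from actual mixtures. The proofs of Lemmas 6–10 and Proposition 3 are in the appendix.

### 5.1 The Extremal Function

The following discussion motivates (1)–(3); the proofs use only Lemma 7. Suppose $S$ is a half-line and $\|G\|_S=e^{-NL}$. After rescaling by $\sqrt{N/\rho}$, the function $N^{-1}\log|G|$ is subharmonic. Up to small errors, it lies below $y^2/2$ everywhere and below $-L+x^2/(4s^2)$ on the negative axis.

The largest such function $u$ should meet the second bound on a segment $K$, meet the first outside a domain $\Omega$, and be harmonic in between. Write $u_x-\mathrm iu_y=\frac12(z^*-z)$ on $\Omega\setminus K$. The boundary conditions become $z^*=\bar z$ on $\partial\Omega$ and $\operatorname{Re}z^*=bx$ on $K$.

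Parametrize the annulus $\Omega\setminus K$ by $z=Z(\tau)$, with $0<\operatorname{Re}\tau<p/2$ and $\tau$ taken modulo $2\pi\mathrm i$. The first condition gives $z^*=Z(p-\tau)$. The second becomes the linear equation $Z(p+\tau)+Z(p-\tau)=2bZ(\tau)$, which leads to (1) and (2).

**Lemma 7.** *There are a continuous subharmonic function $u$ on $\mathbb C$ with $u(\bar z)=u(z)$, a bounded open set $\Omega$, and a compact segment $K\subset\Omega\cap(-\infty,0]$ with the following properties.*

1. *$u\le y^2/2$ everywhere, with equality outside $\Omega$.*
2. *$u(x)\le-L+x^2/(4s^2)$ for $x\le0$, with equality on $K$.*
3. *$u$ is harmonic on $\Omega\setminus K$.*
4. *$\max_{x\ge0}\big(u(x)-x^2/(2s^2)\big)=-J$, and $0<J<L<\infty$.*

We fix a point $x_*$ that attains the maximum in property 4.

### 5.2 Bounds for the Extrapolation Error

Both losses are at most a constant times
$$\mathcal E=\int_{\mathbb R}(1+|x|)^j\,|f_\nu-f_{\nu'}|\,dx .$$

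**Lemma 8.** *Let $G$ be as in (4), with $\|G\|_S\le\eta$. As $\eta\to0$, the following bounds hold uniformly in $\nu,\nu'$.*

*(a) If $S=[-R,R]$, then $\log\mathcal E\le-(1-o(1))\log(1+2/s^2)\,\dfrac{\log(1/\eta)}{\log\log(1/\eta)}$.*

*(b) If $S=(-\infty,R]$, then $\mathcal E\le\eta^{J/L-o(1)}$.*

### 5.3 Construction of Indistinguishable Mixtures

Define the separation of two mixing distributions by
$$\Delta(\nu,\nu')=\min\big\{|\mathbf m_j(\nu)-\mathbf m_j(\nu')|,\ \|f_\nu-f_{\nu'}\|_1\big\}.$$
The next lemma is an approximate converse to Lemma 6(a).

**Lemma 9.** *Fix $0<\xi<\rho/8$ and put $\rho'=\rho-4\xi$. Let $G$ be entire and nonnegative on $\mathbb R$, with $|G(z)|\le(1+|z|)^8e^{\rho'y^2/2}$. Let $T\ge1$, and let $I\subset[-T,T]$ be a closed interval of length $0<|I|\le1$. Then there are $\nu_+,\nu_-\in\mathcal G$ with*
$$\chi^2(P_{\nu_+}\|P_{\nu_-})\le C\int_S(1+|x|)^{2j}G^2\gamma,\qquad \Delta(\nu_+,\nu_-)\ge c\Big(\frac{|I|}{T}\Big)^{2j+1}e^{-\xi T^2}\min_I G\gamma .$$

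For a bounded window we can write down a suitable $G$. For a half-line we obtain it from $u$.

**Lemma 10.** *Fix $\xi>0$. For every $N\ge1$ there is an entire function $F$, nonnegative on $\mathbb R$, such that*
$$|F(\zeta)|\le(1+|\zeta|)^8e^{Nu(\zeta)}\ \text{ on }\mathbb C,\qquad F\ge c\,e^{N(u(x_*)-2\xi)}\ \text{ on }[x_*,\,x_*+ce^{-2\xi N}].$$

### 5.4 Full Algorithm and Main Theorems

**Algorithm 1.** *Input:* censored samples $X_1,\dots,X_n$, the set $S$, and $s$.

1. Set $\ell=\lceil\log n/\log(1/\rho)\rceil$. Compute polynomials $q_0,\dots,q_{\ell-1}$, with $\deg q_r=r$, that are orthonormal for $\|\cdot\|_S$.
2. Compute $\widehat\beta_r=\frac1n\sum_{t:\,X_t\ne\mathsf{FAIL}}q_r(X_t)$. This estimates $\beta_r(\nu)=\int_Sq_rf_\nu$.
3. Among measures in $\mathcal G$ supported on $\frac1n\mathbb Z\cap[-\log n,\log n]$, find $\widehat\nu$ that minimizes $\|\beta(\widehat\nu)-\widehat\beta\|_2^2$ up to an additive $1/n$.

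*Output:* $\mathbf m_j(\widehat\nu)$ and $f_{\widehat\nu}$.

Step 3 is a convex quadratic program in $O(n\log n)$ variables. As in [21], we assume that Gaussian integrals over intervals can be evaluated. The running time is then polynomial in $n$.

*Proof of Theorems 1 and 2.* We show that the best achievable error with $n$ samples is
$$\exp\Big(-\big(\tfrac12+o(1)\big)\log(1+2/s^2)\frac{\log n}{\log\log n}\Big)\quad\text{and}\quad n^{-J/(2L)+o(1)}, \tag{5}$$
respectively. Inverting these relations gives the theorems.

**Upper bounds.** By Lemma 6(a), $f_\nu\le C\gamma$ on $\mathbb R$. Each $\widehat\beta_r$ is therefore unbiased with variance at most $C/n$. By Markov's inequality, $\|\widehat\beta-\beta(\nu)\|_2\le C\sqrt{\ell/n}$ with probability at least $\frac{99}{100}$.

Let $\nu'$ be obtained from $\nu$ by rounding toward zero onto the grid. Then $\nu'\in\mathcal G$, and
$$\|f_\nu-f_{\nu'}\|_1\le\frac1n+\int(|\mu|-\log n)_+\,d\nu\le \frac Cn.$$
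Bessel's inequality and $|f_\nu-f_{\nu'}|\le C\gamma$ give $\|\beta(\nu')-\beta(\nu)\|_2^2\le C/n$. Since $\nu'$ is feasible in Step 3, it follows that $\|\beta(\widehat\nu)-\beta(\nu)\|_2\le C\sqrt{\ell/n}$.

This last vector lists the coefficients of the orthogonal projection of $G=(f_{\widehat\nu}-f_\nu)/\gamma$ onto polynomials of degree less than $\ell$. By Lemma 6(b), the residual has norm at most $C\rho^{\ell/2}\le C/\sqrt n$. Hence $\|G\|_S\le C\sqrt{\log n/n}$, and Lemma 8 gives the upper bounds in (5).

**A hard pair for the bounded window.** Fix a small $\xi$. For even $\ell$, take
$$G(z)=\Big(\frac{e\rho'}{2\ell}\Big)^{\ell/2}z^\ell e^{-\rho'z^2/4}.$$
Since $\max_{t\ge0}t^\ell e^{-\rho't^2/4}=(2\ell/(e\rho'))^{\ell/2}$, we have $|G(z)|\le e^{\rho'y^2/2}$. Apply Lemma 9 with $I=[x_0,x_0+1]$ and $T=x_0+1$, where $x_0=\sqrt{\ell/(\rho'/2+1-\rho)}$. On $I$,
$$G\gamma\ge e^{-O(\sqrt\ell)}\big(1+2(1-\rho)/\rho'\big)^{-\ell/2}.$$
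For large $\ell$ we obtain
$$\chi^2\le(C/\ell)^\ell,\qquad \Delta\ge(1+2/s^2)^{-\ell/2}e^{-O(\xi\ell)}.$$
We can make $\chi^2\le1/(100n)$ with $\ell=(1+o(1))\log n/\log\log n$.

**A hard pair for the half-line.** Take $F$ from Lemma 10 and set
$$G(z)=(1+|R|)^{-8}F(\zeta),\qquad \zeta=(z-R)\sqrt{\rho'/N}.$$
By Lemma 7(1), $G$ satisfies the growth condition of Lemma 9. For real $x$ we have $N\zeta^2/s^2=\rho'(x-R)^2/s^2$, and $\rho'/s^2<1-\rho$. Therefore
$$(1+|x|)^{2j}(1+|\zeta|)^{16}\gamma(x)\le Ce^{-cx^2}e^{-N\zeta^2/(2s^2)}.$$
Points of $S$ have $\zeta\le0$, so Lemma 7(2) gives $\int_S(1+|x|)^{2j}G^2\gamma\le Ce^{-2NL}$.

Let $I$ be the set of $x$ for which $\zeta$ lies in the interval of Lemma 10. For large $N$ we have $ce^{-2\xi N}\le|I|\le1$, and we may take $T=O(\sqrt N)$ uniformly in $\xi$. Lemma 9 and Lemma 7(4) give
$$\chi^2\le Ce^{-2NL},\qquad\Delta\ge e^{-N(J+O(\xi))}.$$
We can make $\chi^2\le1/(100n)$ with $N=(\log n+C)/(2L)$.

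**Lower bounds.** In both cases, the laws of $n$ samples have total variation distance at most $\frac12\sqrt{e^{1/100}-1}<0.06$.

To obtain finite mixtures, apply Lemma 5 to each of $\nu_\pm$, with the functions $\mu,\mu^2,\dots,\mu^r$ and $e^{\mu^2/(2s^2)}$. The new measures lie in $\mathcal G$. By Lemma 6(b), a suitable $r=O(\log n)$ with $r\ge j$ changes each density by at most $n^{-2}$ in $L^1$ and leaves $\mathbf m_j$ unchanged.

For large $n$, the resulting mixtures have $O(\log n)$ components, separation at least $\Delta/2$, and sample laws within total variation distance $0.1$. An estimator with error below $\Delta/4$ would distinguish them, so it must fail with probability at least $0.45$ on one of them. Since $\xi$ is arbitrarily small, the lower bounds in (5) follow. ∎

## 6 Conclusion and Discussion

Boundedness of the means cannot be weakened to sub-Gaussianity in the polynomial moment guarantee of [21]. With a bounded window, the cost becomes superpolynomial for every $s>0$. Observing one full tail restores a polynomial cost, with the exponent $\kappa(s)>2$.

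Our lower bounds concern guarantees that are uniform in the number of components. They do not address the exponent for a fixed $k$ as $\varepsilon\to0$.

The $o(1)$ terms hide the dependence on $R$, and they may decay slowly. It would be interesting to let $R$ grow like $\sqrt{\log n}$ and follow the transition back to the uncensored rate. Another question is whether other tail conditions, or halfspaces in growing dimension, also lead to explicitly solvable obstacle problems.

## A Proofs

### Proof of Lemma 6

(a) The maximum over $\mu$ of $-(x-\mu)^2/2-\mu^2/(2s^2)$ is $-(1-\rho)x^2/2$. So (A2) gives $|f_\nu(z)|\le Ce^{y^2/2-(1-\rho)x^2/2}$. Divide by $|\gamma(z)|=ce^{(1-\rho)(y^2-x^2)/2}$.

(b) The functions $h_r(\sqrt{1-\rho}\,x)/\sqrt{r!}$ form an orthonormal basis of $L^2(\gamma)$. The generating function gives
$$\int h_r(\sqrt{1-\rho}\,x)\,g_{\mu,1}(x)\,dx=\rho^{r/2}h_r(\mu/s).$$
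Hence the $r$-th coefficient of $f_\nu/\gamma$ is $\rho^{r/2}\int h_r(\mu/s)\,d\nu/\sqrt{r!}$. It depends only on the first $r$ moments of $\nu$. By Cramér's inequality and (A2), its absolute value is at most $3\rho^{r/2}$. Truncating the expansion proves both claims. ∎

### Proof of Lemma 7

The series for $Z$ is holomorphic in the strip $|\operatorname{Re}\tau|<p$. Write $\tau=t+\mathrm i\varphi$ and $Z^*(\tau)=Z(p-\tau)$.

**Step 1: an identity.** We have
$$\cosh(m(p-\tau))=e^{-m\tau}\cosh(mp)+e^{-mp}\sinh(m\tau),\qquad a_m\cosh(mp)=1+ba_m.$$
Insert these in (2). Using (1), $bs^2=s^2+1$, and $2\sum_{m\ge1} e^{-m\tau}=\coth(\tau/2)-1$, we get for $0<t<p$
$$Z^*(\tau)=bZ(\tau)+\coth\frac\tau2-2\sum_{m\ge1}a_m(b-e^{-mp})\sinh(m\tau). \tag{6}$$
This extends $Z^*$ meromorphically to the strip. Its only poles are simple and lie at $2\pi\mathrm i\mathbb Z$, where $Z'$ vanishes. Thus $V$ is holomorphic in the strip, and $L$ is finite. Identity (6) also gives
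$$\operatorname{Re}Z^*(\mathrm i\varphi)=bZ(\mathrm i\varphi)\quad(0<\varphi\le\pi),\qquad Z^*(\mathrm i\pi)=bZ(\mathrm i\pi). \tag{7}$$

**Step 2: positivity.** We claim that
$$\operatorname{Im}Z'(t+\mathrm i\varphi)=2\sum_{m\ge1}m\,a_m\cosh(mt)\sin(m\varphi)>0\qquad(0\le t<p,\ 0<\varphi<\pi). \tag{8}$$
If $T$ is the exit time from $(-p,p)$ of a Brownian motion started at $t$, then $\mathsf E e^{-m^2T/2}=\cosh(mt)/\cosh(mp)$. Let $T_r$ be the sum of $T$ and $r$ independent exit times started at $0$. Since $\cosh(mp)>b$, a geometric series gives
$$a_m\cosh(mt)=\sum_{r\ge0}b^r\,\mathsf Ee^{-m^2T_r/2}.$$
Because $\sum_m ma_m\cosh(mt)<\infty$, we may exchange the sums and expectations. It is therefore enough to show that $2\sum_m mq^{m^2}\sin(m\varphi)>0$ for $0<q<1$. This sum is minus the derivative in $\varphi$ of
$$1+2\sum_{m\ge1}q^{m^2}\cos(m\varphi)=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\varphi+q^{4m-2}),$$
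where we used the Jacobi triple product. Each factor is positive and has negative derivative on $(0,\pi)$. This proves (8).

Now $\operatorname{Im}Z(\mathrm i\varphi)=0$. So (8) and the Cauchy–Riemann equations give the following facts for $0\le t<p$.

- (i) For $0<\varphi<\pi$, $\operatorname{Im}Z$ is strictly increasing in $t$, and positive when $t>0$.
- (ii) $\operatorname{Re}Z$ is strictly decreasing in $\varphi\in[0,\pi]$.
- (iii) $Z(t+\mathrm i\pi)$ is real and strictly decreasing in $t$.

For (iii), note that $\operatorname{Im}Z$ vanishes at $\varphi=\pi$ and is nonnegative just below. Hence $\operatorname{Re}Z'=\partial_\varphi\operatorname{Im}Z\le0$ there, and analyticity makes the monotonicity strict.

**Step 3: the domain.** Put $x_1=Z(p/2)$, $x_2=Z(\mathrm i\pi)$ and $x_3=Z(p/2+\mathrm i\pi)$, so that $x_3<x_2<0<x_1$. Consider the rectangle $0\le t\le p/2$, $0\le\varphi\le\pi$.

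The map $Z$ sends its bottom, left and top sides bijectively onto $[0,x_1]$, $K:=[x_2,0]$ and $[x_3,x_2]$. By (i) and (ii), it sends the right side bijectively onto the graph of a function $Y$ on $[x_3,x_1]$ that is positive except at the endpoints. So $Z$ is injective on the boundary. By the argument principle, it maps the interior conformally onto the upper half $\Omega^+$ of
$$\Omega=\{x_3<x<x_1,\ |y|<Y(x)\},$$
and it is a homeomorphism between the closures.

Define $u(Z(\tau))=-\operatorname{Re}V(\tau)$ on the closure of $\Omega^+$. Set $u=y^2/2$ on the rest of the closed upper half-plane, and extend by $u(\bar z)=u(z)$. In $\Omega^+$, the function $u$ is harmonic and
$$u_x-\mathrm iu_y=\tfrac12(Z^*-Z). \tag{9}$$

**Step 4: properties 1 and 3, and subharmonicity.** On the right side of the rectangle, $Z^*=\overline Z$. So (9) gives $\nabla u=(0,y)$ on the graph of $Y$. Since $V(p/2)=0$, integrating along the graph gives $u=y^2/2$ there. The two definitions of $u$ thus agree on the graph, as do their gradients.

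In $\Omega^+$, (9) and (i) give
$$u_y=\tfrac12\big(\operatorname{Im}Z(t+\mathrm i\varphi)+\operatorname{Im}Z(p-t+\mathrm i\varphi)\big)\ge y .$$
So $u-y^2/2$ is nondecreasing in $y$ and vanishes on the graph. This proves property 1.

Exclude the finitely many images of corners of the rectangle and of zeros of $Z'$ in it. Elsewhere, $u$ is smooth up to each interface from both sides. By Green's formula, its distributional Laplacian is area measure outside $\Omega$, plus the measure $2u_y(x,0^+)\,dx\ge0$ on $[x_3,x_1]$. The second measure vanishes off $K$, since $Z$ and $Z^*$ are real on the top and bottom sides. The excluded points are removable. Hence $u$ is subharmonic and property 3 holds.

**Step 5: properties 2 and 4.** On $K$, (7) and (9) give $u_x=\frac12(b-1)x=x/(2s^2)$. Since $u(0)=-L$, equality holds there in property 2.

For $x=Z(t+\mathrm i\pi)\in(x_3,x_2)$, (iii) and (7) give
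$$Z^*=Z(p-t+\mathrm i\pi)\ge bZ(\mathrm i\pi)\ge bx.$$
So the derivative of $u(x)-x^2/(4s^2)$, which equals $\frac12(Z^*-bx)$, is nonnegative. It is also nonnegative for $x<x_3$, where $u=0$. This proves property 2.

On $[0,x_1]$ we have $u(Z(t))=-V(t)$, and $u(x)=0$ for $x\ge x_1$. So the maximum in property 4 is $-J$. Since $V>0$ on $[0,p/2)$ and $Z(p/2)>0$, we have $J>0$. By (6), $V'(0)=-Z''(0)<0$, while $Z^2$ has derivative zero at $0$. Hence $J<L$. ∎

### Proof of Lemma 8

By Cauchy–Schwarz, $S$ contributes at most $C\eta$ to $\mathcal E$, which is within both claimed bounds. To handle the complement, we first show that
$$|G(x)|\le C\eta\log(1/\eta)\,e^{(1-\rho)x^2/4+|x|}\qquad(x\in S). \tag{10}$$

Take an interval $I\subset S$ containing $x$, of a fixed length at most $1$. By Lemma 6(a), $|G|\le C$ on the disc of radius $2$ about $x$. So the Taylor polynomial $Q$ of degree $r=\lceil\log_2(1/\eta)\rceil$ approximates $G$ within $C\eta$ on $I$. Expanding in Legendre polynomials gives
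$$\sup_I|Q|\le(r+1)|I|^{-1/2}\|Q\|_{L^2(I)}.$$
Finally, $\|G\|_{L^2(I)}\le\eta/\min_I\gamma^{1/2}$. These estimates give (10).

**(a)** Let $\ell$ be the largest integer with $\eta\log(1/\eta)\le(e\rho R^2/(8\ell))^{\ell/2}$. Then
$$\ell=(2+o(1))\frac{\log(1/\eta)}{\log\log(1/\eta)}.$$
Put $r_0=\sqrt{2\ell/\rho}$ and $H(z)=G(z)e^{\rho z^2/4}$. By Lemma 6(a), $|H(z)|\le Ce^{\rho|z|^2/4}$.

Write $2z/R=\omega+1/\omega$ with $|\omega|\ge1$, and let $B(z)=|\omega|$. The function $\log B$ is continuous, zero on $S$, and harmonic off $S$. We have $B(z)\ge2|z|/R-1$ everywhere, and $B(x)\le2|x|/R$ for real $|x|\ge R$. The bound
$$|H|\,B^{-\ell}\le e^{O(\sqrt\ell)}\,e^{\ell/2}\Big(\frac R{2r_0}\Big)^\ell$$
holds on $|z|=r_0$ by the growth estimate, and on $S$ by (10) and the choice of $\ell$. By the maximum principle it holds throughout the disc. For $R\le|x|\le r_0$ we conclude that
$$|G(x)|\gamma(x)\le e^{O(\sqrt\ell)}\Big(\frac{e\rho}{2\ell}\Big)^{\ell/2}|x|^\ell e^{-(\rho/2+1-\rho)x^2/2}\le e^{O(\sqrt\ell)}(1+2/s^2)^{-\ell/2}.$$

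On $|x|>r_0$ we use $|G|\le C$. This region contributes at most $e^{-\ell/s^2+O(\log\ell)}$, and $e^{-\ell/s^2}\le(1+2/s^2)^{-\ell/2}$. Integration proves (a).

**(b)** Put $N=\log(1/\eta)/L$ and $F(\zeta)=G(R+\zeta\sqrt{N/\rho})$. The inequality
$$\log|F|\le Nu+O(\sqrt N)$$
holds outside $\Omega$ by Lemmas 6(a) and 7(1). It holds on $K$ by (10) and Lemma 7(2). By Lemma 7(3) and the maximum principle, it holds everywhere.

Let $A=s\sqrt{2J}$. For $0\le\zeta\le A$ and $x=R+\zeta\sqrt{N/\rho}$, Lemma 7(4) gives
$$|G(x)|\gamma(x)\le e^{N(u(\zeta)-\zeta^2/(2s^2))+O(\sqrt N)}\le e^{-NJ+O(\sqrt N)}.$$
For $\zeta>A$ we use $|G|\le C$, and the Gaussian tail contributes at most $e^{-NJ+O(\sqrt N)}$. Hence $\mathcal E\le e^{-NJ+O(\sqrt N)}=\eta^{J/L-o(1)}$. ∎

### Proof of Lemma 9

**The perturbation.** Put $W(z)=G(z)\gamma(z)e^{-\xi z^2}$. Choose a real polynomial $Q$ of degree at most $j$, with largest coefficient of absolute value $1$, such that $D=QW$ satisfies
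$$\int x^rD\,dx=0\qquad(0\le r<j).$$
This is possible because there are $j$ linear conditions on $j+1$ coefficients. By these conditions and $W\ge0$,
$$\Big|\int h_jD\Big|=\Big|\int x^jD\Big|\ge\int Q^2W .$$

Rescale $I$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $j$. This shows that $\int_IQ^2$ and $\int_I|Q|$ are both at least $c(|I|/T)^{2j+1}$. Hence
$$\min\Big\{\Big|\int h_jD\Big|,\ \|D\|_1\Big\}\ge c(|I|/T)^{2j+1}e^{-\xi T^2}\min_IG\gamma. \tag{11}$$

**Deconvolution.** Define $s_1\in(0,s)$ by $1/(1+s_1^2)=1-\rho+\xi$. Absorbing the polynomial factors into $Ce^{\xi|z|^2/2}$ gives
$$|D(z)|\le C\exp\Big(\frac{(1-\xi)y^2}2-\frac{x^2}{2(1+s_1^2)}\Big).$$
We use the classical inversion formula for the Weierstrass transform [13]. Set
$$\psi(\mu)=\int D(\mu+\mathrm iy)\,g_{0,1}(y)\,dy=\frac1{\mathrm i\sqrt{2\pi}}\int_{\operatorname{Re}z=\mu}D(z)e^{(z-\mu)^2/2}\,dz .$$
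This function is real, since $D(\bar z)=\overline{D(z)}$. The convolution $(g_{0,1}*\psi)(x)$ is an absolutely convergent, rotation-invariant average of $D$ about $x$. By the mean value property it equals $D(x)$.

Now move the contour to $\operatorname{Re}z=\mu(1+s_1^2)/s_1^2$. The integrand decays like $e^{-\xi y^2/2}$, which justifies the shift. We obtain $|\psi(\mu)|\le Ce^{-\mu^2/(2s_1^2)}$. In particular, $\int\psi=\int D=0$.

**The mixtures.** Define
$$\nu_\pm=(1-\lambda)\delta_0+\big(\lambda g_{0,s_1^2}(\mu)\pm c_0\psi(\mu)\big)\,d\mu .$$
Choose the constant $\lambda>0$ so that $\frac32\lambda(1-s_1^2/s^2)^{-1/2}\le1$. Then choose the constant $c_0>0$ so that $c_0|\psi|\le\frac\lambda2g_{0,s_1^2}$. Both measures lie in $\mathcal G$, and $f_{\nu_+}-f_{\nu_-}=2c_0D$. So (11) gives the bound on $\Delta$.

Finally, $f_{\nu_-}\ge\frac\lambda2g_{0,1+s_1^2}\ge c\gamma e^{-\xi x^2/2}$. In particular, $P_{\nu_-}(\mathsf{FAIL})\ge c$. Since $\int D=0$,
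$$\chi^2(P_{\nu_+}\|P_{\nu_-})\le C\int_S\frac{D^2}{f_{\nu_-}}+C\Big(\int_SD\Big)^2\le C\int_S\frac{D^2}{f_{\nu_-}}\le C\int_S(1+|x|)^{2j}G^2\gamma .$$
∎

### Proof of Lemma 10

The function $u-y^2/2$ is continuous and compactly supported. So there is $r\in(0,1)$ such that $|u(\zeta')-u(\zeta)|\le\xi$ whenever $\zeta'$ lies in the disc $B_\zeta$ of radius $r/(1+|\zeta|)$ about $\zeta$.

Fix a smooth function $\chi$ supported in $B_{x_*}$ and equal to $1$ near $x_*$. Use Lemma 4 with the weight $Nu$ to solve $\bar\partial v=\bar\partial\chi/(\zeta-x_*)$. Then $E=\chi-(\zeta-x_*)v$ is entire. Since $v$ is holomorphic near $x_*$, we have $E(x_*)=1$. Also
$$\int|E|^2e^{-Nu}(1+|\zeta|^2)^{-3}\le Ce^{-N(u(x_*)-\xi)}.$$
The sub-mean value inequality on $B_\zeta$ now gives
$$|E(\zeta)|^2\le C_0(1+|\zeta|)^8e^{N(u(\zeta)-u(x_*)+2\xi)}.$$

Define
$$F(\zeta)=C_0^{-1}e^{N(u(x_*)-2\xi)}E(\zeta)\overline{E(\bar\zeta)}.$$
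It is entire and nonnegative on $\mathbb R$. It satisfies the upper bound because $u(\bar\zeta)=u(\zeta)$.

On $B_{x_*}$ we have $|E|\le Ce^{2\xi N}$. Cauchy's estimate for $E'$ then shows that $|E|\ge\frac12$ within distance $ce^{-2\xi N}$ of $x_*$. This gives the lower bound. ∎

### Proof of Proposition 3

Lemma 7(4) gives $2<\kappa<\infty$. From $2a_1\le s^2$ we get $\cosh(mp)-1\ge m^2(\cosh p-1)\ge3m^2/s^2$. Hence
$$1\le a_m(\cosh(mp)-1)\le1+\frac1{2m^2}. \tag{12}$$

**Large $s$.** By (1) and (12), $p\to0$. Riemann sums show that, locally uniformly in $|\operatorname{Re}\theta|<1$,
$$Z_s(\theta):=\frac p2Z(p\theta)\longrightarrow\int_0^\infty\frac{\cosh(\theta t)-1}{\cosh t-1}\,dt=1-\pi\theta\cot(\pi\theta)=:Z_\infty(\theta).$$
For $0<\theta\le\frac12$, we have $Z_s'(\theta)=O(\theta)$ uniformly, because $Z_s$ is even. By (12), we also have $Z_s(1-\theta)\le\frac32p\sum_me^{-mp\theta}\le\frac3{2\theta}$. Dominated convergence therefore gives, uniformly on $[0,\frac12]$,
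$$\frac{p^2}4V(p\theta)\longrightarrow V_\infty(\theta)=\frac\pi2\int_\theta^{1/2}\cot(\pi t)Z_\infty'(t)\,dt .$$
Integration by parts yields
$$V_\infty(0)=\frac\pi2\int_0^{\pi/2}\frac{1-t\cot t}{\sin^2t}\,dt=\frac{\pi^2}8.$$
Since $V_\infty>0$ on $[0,\frac12)$, any minimizer in (3) satisfies $\tau/p\to\frac12$. As $Z_\infty(\frac12)=1$, we get $\frac{p^2}4J\sim\frac1{2s^2}$. Therefore $\kappa\sim\pi^2s^2/2$.

**Small $s$.** Now $p\to\infty$. By (1) and (12), $2a_1\sim s^2$, so $e^p\sim6/s^2$ and $a_1e^p\to3$. Also $a_me^{mp}\to2$ uniformly for $m\ge2$. Uniformly on $0<t\le p/2$, it follows that
$$Z(t)\sim s^2(\cosh t-1),\qquad Z'(t)\sim s^2\sinh t,\qquad Z(p-t)\sim e^{-t}+\frac2{e^t-1}.$$
These give $L\sim\frac38s^2p\sim\frac34s^2\log(1/s)$. They also give
$$\frac{L-J}{s^2}\longrightarrow\max_{\tau\ge0}\ \frac12\int_0^\tau\Big(e^{-t}+\frac2{e^t-1}-2(\cosh t-1)\Big)\sinh t\,dt.$$
With $x=e^{-t}$, the integrand has the sign of $3x-1$, and the maximum equals
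$$\frac14\int_{1/3}^1\frac{(3x-1)(1+x)}{x^3}\,dx=\frac34\log3 .$$
Thus $(L-J)/L\sim\log3/\log(1/s)$, which gives the stated expansion of $\kappa=2L/J$. ∎
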